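# Minimax Rates for Shocks-adaptive Covariance Estimation and Minimum Variance Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the inverse covariance matrix of $p$ asset returns can be estimated from $T$ observations of a latent factor model that is hit by global and idiosyncratic shocks. The factors need no moment bounds and no mixing. For every asset, an unknown fraction $\varepsilon$ of the returns may be arbitrary, so that no date need be clean. Without idiosyncratic shocks we obtain the rate $\kappa(\log(pT)/T)^{(1-q)/2}+1/p$, where $\kappa$ is the $\ell_q$ sparsity of the error covariance matrix. This improves the main theorem of Fan, Wu and Yang (2024) and also the POET rate. With such shocks we find the additional cost up to a constant, for serially dependent errors with exponential-type or polynomial tails. For exactly sparse matrices, the cost is linear in $\kappa$ under marginal tail conditions and proportional to $\sqrt\kappa$ under joint ones. We also identify the floor that idiosyncratic shocks put under the out-of-sample risk of any estimated portfolio.

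## 1 Introduction

Diversifying over many assets requires the inverse of their covariance matrix, and the data used to estimate it contain two kinds of outliers. A global shock moves a common factor. An idiosyncratic shock moves one return on one date. In a large universe, some asset is hit almost every day, so discarding or downweighting whole dates cannot remove shocks of the second kind.

Fan, Wu and Yang (2024), henceforth FWY, propose a Huber-weighted principal component estimator aimed at both kinds. Their Theorems 1 and 2 bound the spectral errors of the error covariance matrix and of the inverse return covariance matrix by

$$
\kappa\left(\frac{\delta^{1/2}+T^{1/4}+\Delta}{\sqrt p}+\frac{\delta^{1/2}p^{1/4}}{\sqrt T}\right)^{1-q},\tag{1.1}
$$

where $\delta$ and $\Delta$ measure the second and first moments of the factors. Even for factors of constant size, (1.1) is useful only when $\sqrt T\ll p\ll T^2$. Their theory also gives the errors exponential tails, which excludes idiosyncratic shocks of arbitrary size. We remove these restrictions and obtain the optimal rate.

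### 1.1 MVP Preliminaries

For a return covariance matrix $\Sigma_r$, the minimum variance portfolio (MVP) and its risk are

$$
W^*=R_{\min}\Sigma_r^{-1}1_p,\qquad R_{\min}=(1_p^\top\Sigma_r^{-1}1_p)^{-1}.
$$

Replacing $\Sigma_r$ by an estimator defines $\hat W$ and $\hat R_{\min}$. The out-of-sample risk is $\hat W^\top\Sigma_r\hat W$.

### 1.2 A Brief Literature Review

The benchmark is the POET estimator of Fan, Liao and Mincheva (2013), whose rate is

$$
\kappa\big(\sqrt{\log p/T}+p^{-1/2}\big)^{1-q}.\tag{1.2}
$$

Robust versions treat elliptical returns (Fan, Liu and Wang, 2018; Ding and Zheng, 2024; see Feng, 2026) and returns with four moments (Fan, Wang and Zhong, 2018). They aim to recover (1.2) under heavy tails, from uncontaminated data. Cen, Yan and Cho (2026) estimate the loading space of an elliptical factor model when some whole dates are anomalous. Cai and Zhou (2012) give the minimax rate when there are neither factors nor outliers.

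Idiosyncratic shocks are the cellwise outliers of Alqallaf et al. (2009). For Gaussian data without factors, Loh and Tan (2018) obtain the entrywise error $\varepsilon+\sqrt{\log p/T}$. Thresholding converts this into a spectral cost $\kappa\varepsilon^{1-q}$. Pacreau and Lounici (2023) study unstructured covariance matrices. Our budget per asset is that of Diakonikolas et al. (2025), who find errors of order $\varepsilon$ times the square root of the dimension in Gaussian regression. We borrow their use of coordinatewise couplings for lower bounds.

Our estimator follows the principle of fitting the nearest well-behaved data set (Donoho and Liu, 1988). Condition (R2) below is a form of the resilience of Steinhardt, Charikar and Valiant (2018).

### 1.3 Contributions

1. Global shocks cost at most $1/p$. The quantities $\delta$, $\Delta$, $T^{1/4}$ and $p^{1/4}$ in (1.1) disappear, and so does the term $p^{-1/2}$ in (1.2).

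2. We find the minimax cost of idiosyncratic shocks, logarithms included, and attain it without knowing $\varepsilon$. For $q=0$ the cost is as follows.

   | Tails of the errors | Assumed for each asset | Assumed in every direction |
   |---|---|---|
   | $\exp(-u^a)$, $0<a\le2$ | $\kappa\,\varepsilon\log^{2/a}(e/\varepsilon)$ | $\sqrt\kappa\,\varepsilon\log^{2/a}(e/\varepsilon)$ |
   | $u^{-a}$, $a>4$ | $\kappa\,\varepsilon^{1-2/a}$ | $\sqrt\kappa\,\varepsilon^{1-2/a}$ |

3. We sharpen the minimum risk bound of FWY, and we bound the out-of-sample risk with a shock term that no portfolio can avoid.

These results concern statistical accuracy. The estimator solves a nonconvex problem, for which we do not give an efficient algorithm. Remark 1 lists the assumptions that are stronger than those of FWY.

### 1.4 Organization

Sections 2 and 3 introduce the model and the estimator, Section 4 contains the theory, and Section 5 concludes. All proofs are in the supplementary material.

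We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\max}$ for the largest absolute entry. For a $p\times T$ matrix, subscripts $i,j$ select rows and the subscript $t$ selects a column. For $x,y\in\mathbb R^T$, put $\langle x,y\rangle=T^{-1}\sum_t x_ty_t$, $|x|_2^2=\langle x,x\rangle$ and $|x|_1=T^{-1}\sum_t|x_t|$. The map $\psi_b$ clips to $[-b,b]$, and scalar maps act entrywise. Finally,

$$
L=\log(pT),\qquad \lambda=\sqrt{L/T},\qquad \mathcal V_n=\{v\in\mathbb R^p:\|v\|\le1,\ \|v\|_1\le\sqrt n\}.
$$

## 2 Factor Model on Asset Returns

We observe

$$
r_t=BF_t+e_t+S_t,\qquad t=1,\dots,T,\tag{2.1}
$$

or $R=BF^\top+E+S$ in matrix form. The loading matrix $B=(b_1,\dots,b_p)^\top$ and the $m$ factors $F_t$ are unobserved. Global shocks are large values of $F_t$. The idiosyncratic shocks satisfy only

$$
\max_{i\le p}\#\{t:S_{it}\ne0\}\le\varepsilon T .\tag{2.2}
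$$

Their dates and sizes may depend on the entire sample.

The target is $\Sigma_r=B\Sigma_FB^\top+\Sigma_e$. Here $\Sigma_F$ is the factor covariance matrix, or any chosen scatter matrix if the covariance does not exist. For a constant $K\ge1$, a fixed $q\in[0,1)$ and a possibly diverging $\kappa\ge1$, the matrix $\Sigma_e$ belongs to

$$
\mathcal U=\Big\{\Sigma:\ K^{-1}I\preceq\Sigma\preceq KI,\ \max_i\sum_j|\sigma_{ij}|^q\le\kappa\Big\},\qquad 0^0=0.
$$

We describe tails by a quantile envelope on $(0,1]$, which is one of

$$
h(x)=\log^{1/a}(e/x)\quad(0<a\le2),\qquad\qquad h(x)=x^{-1/a}\quad(a>4).
$$

Put $\phi(x)=xh(x)^2$. Both $\phi(x)$ and $xh(x)$ are read as $0$ at $x=0$. The tail condition is

$$
\mathbb P\big(|v^\top e_t|>Kh(x)\big)\le x\qquad\text{for all }x\in(0,1].\tag{2.3}
$$

For a fixed $\nu>0$ we consider two cases.

- **(M) Marginal tails.** Condition (2.3) holds for the coordinate vectors $v$, and the $\alpha$-mixing coefficient of $\{e_t\}$ at lag $n$ is at most $K\exp(-n^\nu/K)$.
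- **(J) Joint tails.** Condition (2.3) holds for all unit vectors $v$, and the $\beta$-mixing coefficients obey the same bound.

Stationarity is not required.

## 3 Robust Estimation Approach

Let $C_0$ be a sufficiently large constant depending only on $(m,K,a,\nu)$, and put

$$
\bar k=\frac{T}{h(1/T)^4L^{5+2/\nu}}.
$$

Call a quadruple $(B,F,E,\Sigma)$ *admissible* if $B^\top B=pI_m$, $\max_i\|b_i\|\le K$, $\Sigma\in\mathcal U$, and the following three conditions hold.

**(R1)** $\|T^{-1}EE^\top-\Sigma\|_{\max}\le C_0\lambda$.

**(R2)** For all $x\in[1/T,1]$ and $v\in\mathcal V_n$,
$$
\big|(|E^\top v|-C_0h(x))_+\big|_2^2\le C_0\{\phi(x)+\sqrt n\,\lambda\}.
$$
This is required for $n=1$ in case (M), and for all $n\in[1,\bar k]$ in case (J).

**(R3)** For all $i\le p$ and $\gamma\in\mathbb R^m$, the vector $z=\psi_1(F\gamma)$ satisfies
$$
|\langle z,E_i\rangle|\le C_0\lambda\{|z|_2+1/h(1/T)\}.
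$$

The estimator is the admissible quadruple that explains the data with the fewest shocks per asset:

$$
(\hat B,\hat F,\hat E,\hat\Sigma_e)\in\operatorname*{arg\,min}_{\text{admissible}}\ \max_{i\le p}\#\{t:r_{it}\ne b_i^\top F_t+e_{it}\}.\tag{3.1}
$$

We then set $\hat\Sigma_r=\hat B\hat B^\top+\hat\Sigma_e$.

### 3.1 Relation with POET

POET and the estimator of FWY are analysed by bounding the entrywise error and then thresholding. Under shocks, a single entry of $\Sigma_e$ cannot be estimated to better than order $\phi(\varepsilon)$ (see Remark 3). That route therefore gives at best $\kappa\phi(\varepsilon)^{1-q}$.

However, one asset has only one budget of shocks with which to distort all of its covariances. In case (J), condition (R2) bounds the Euclidean norm of this distortion on every small set of entries. This is the source of the square root.

### 3.2 Computation

Problem (3.1) uses $m$, $\kappa$, $q$ and the constants of the model, but not $\varepsilon$ or the size of the factors. Its objective is integer valued, with sublevel sets that are closed jointly in the data and the quadruple. Hence a measurable minimizer exists as soon as some quadruple is admissible. Lemma A.2 guarantees this for large $p$ and $T$.

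## 4 Assumptions and Asymptotic Theory

### 4.1 Basic Assumptions

**Assumption 1.**
(a) $B^\top B=pI_m$ and $\max_i\|b_i\|\le K$.
(b) $\Sigma_F\succeq K^{-1}I_m$, and with probability tending to one,
$$T^{-1}\sum_tF_tF_t^\top\mathbb I(\|F_t\|\le K)\succeq K^{-1}I_m.$$

Part (b) asks that the factors be nondegenerate on a positive fraction of calm dates. On the other dates they are unrestricted.

**Assumption 2.** $\Sigma_e\in\mathcal U$ and (2.2) holds. With probability tending to one, the factor path $F$ is such that, conditionally on $F$, the errors have mean zero, satisfy (M) or (J), and obey $\|T^{-1}\sum_t\mathbb E e_te_t^\top-\Sigma_e\|_{\max}\le K\lambda$.

Define

$$
\zeta=\begin{cases}\lambda\vee\phi(\varepsilon)&\text{in case (M)},\\[2pt] \lambda\vee\{\phi(\varepsilon)^2/\kappa\}^{1/(2-q)}&\text{in case (J)},\end{cases}
\qquad \rho=\kappa\zeta^{1-q},\qquad \varpi=\lambda+\varepsilon h(\varepsilon)+\frac1p.
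$$

The effective number of entries in a row of $\Sigma_e$ is $s=\kappa\zeta^{-q}$. Put $k=1$ in case (M) and $k=s$ in case (J).

**Assumption 3.** As $p,T\to\infty$, we have $\rho=o(1)$, $s=o(p)$ and $k\le\bar k$.

For large $p$ and $T$, it follows that $s\ge\kappa$ and

$$
\max\{\sqrt k\,\lambda,\ \phi(\varepsilon)\}\le\sqrt k\,\zeta\le s\zeta=\rho.\tag{4.1}
$$

Since $s\le\rho\sqrt T$, the condition $s=o(p)$ is automatic if $T=O(p^2)$. If $\log p=O(\log T)$, the condition $k\le\bar k$ is automatic except in case (J) with polynomial tails of order $a\le8$. In particular, for $\varepsilon=0$ and exponential-type tails, Assumption 3 holds whenever (1.1) tends to zero with $\delta$ bounded below.

**Remark 1.** Case (M) contains the tail and mixing conditions that FWY place on $e_t$. We strengthen their assumptions in two ways. First, the loadings are bounded, as in POET. Second, the conditions on the errors hold given the factors. Zero correlation alone would be useless without moment bounds on $F_t$, because one very rare and very large factor value can cancel any correlation.

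### 4.2 Asymptotic Theory

All results in this subsection are under Assumptions 1–3. Each $O_p$ bound holds with probability tending to one, with a constant depending only on $(m,K,a,\nu,C_0)$.

**Lemma 1.** There is an orthogonal matrix $H$ such that $p^{-1/2}\|\hat BH-B\|_F=O_p(\varpi)$.

**Theorem 1.** Even without Assumption 1(b),
$$
\|\hat\Sigma_e-\Sigma_e\|+\|\hat\Sigma_e^{-1}-\Sigma_e^{-1}\|=O_p(\rho).
$$

**Theorem 2.** We have $\|\hat\Sigma_r^{-1}-\Sigma_r^{-1}\|=O_p(\rho+1/p)$. Explicitly, the rate is
$$
\kappa\Big(\frac{\log(pT)}T\Big)^{\frac{1-q}2}+\frac1p+
\begin{cases}\kappa\,\phi(\varepsilon)^{1-q}&\text{in case (M)},\\[2pt] \{\kappa\,\phi(\varepsilon)^{2-2q}\}^{1/(2-q)}&\text{in case (J)}.\end{cases}
$$

**Remark 2.** The term $1/p$ cannot be dropped. Take $\Sigma_e=I$ and i.i.d. factors with $\Sigma_F=I$. Multiply each $F_t$, independently with probability $T^{-2}$, by $(1+T^2)^{1/2}$. This doubles $\Sigma_F$ and moves $\Sigma_r^{-1}$ by order $1/p$. It moves the law of the sample by at most $1/T$ in total variation.

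We turn to the portfolio.

**Theorem 3.** Whenever the expression on the right tends to zero,
$$
\Big|\frac{\hat R_{\min}}{R_{\min}}-1\Big|=O_p\Big(\rho+\varpi\sqrt{pR_{\min}}+R_{\min}\|\Sigma_F^{-1}-I_m\|\Big).
$$

When $R_{\min}\asymp p^{1-\eta}$, Theorem 3 of FWY gives $p^\eta$ times (1.1). Their normalization has $\|\Sigma_F^{-1}-I_m\|=O(p^{-1/2})$, so our bound becomes $\rho+\varpi p^{1-\eta/2}+p^{1/2-\eta}$.

**Theorem 4.** If $R_{\min}\le K/p$, then
$$
\frac{\hat W^\top\Sigma_r\hat W}{R_{\min}}-1=O_p\big(\rho^2+\|\Sigma_F\|\,p\,\varpi^2\big).
$$

The last theorem gives the lower bounds.

**Theorem 5.** Fix either case. Let $K$ be large in terms of $m$ and $h$, let $\kappa\ge8$, and let $p\ge T^b$ for a fixed $b>1$. There is $c>0$ such that the following hold for large $T$.

(i) Suppose that $\zeta>\lambda$, or that $\kappa\lambda^{1-q}\log p=O(1)$. Then every estimator of $\Sigma_e$, and every estimator of $\Sigma_r^{-1}$, has spectral error at least $c\rho$ with probability at least $c$, in some model satisfying Assumptions 1 and 2.

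(ii) Suppose that $\varepsilon T/L\to\infty$. Then every data-based portfolio $W$ with $1_p^\top W=1$ has
$$W^\top\Sigma_rW\ge c\{\varepsilon h(\varepsilon)\}^2$$
with probability at least $c$, in some such model with $R_{\min}\le2/p$ and $\|\Sigma_F\|\le2$.

In the range of part (i) we have $1/p\le\rho$, so Theorems 1 and 2 are minimax optimal there.

If $\varepsilon h(\varepsilon)\ge\lambda$, Theorems 4 and 5(ii) also match. Over models with $R_{\min}\le K/p$ and bounded $\Sigma_F$, the best attainable out-of-sample risk is then of order $\{\varepsilon h(\varepsilon)\}^2$, although the oracle risk is of order $1/p$. We do not claim optimality for Theorem 3, or for the sampling term $p\lambda^2$ in Theorem 4.

## 5 Conclusion

For the inverse covariance matrix, global shocks of any size cost at most $1/p$. Idiosyncratic shocks have a cost that we have determined up to a constant, and they limit the benefit of diversification. We have not treated the Sharpe ratio, because the factor mean cannot be estimated under our assumptions. Whether the rate in case (J) can be attained in polynomial time is left open.

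---

# Supplementary Material

Appendix A shows that the true model, after clipping, is admissible, and then compares any two admissible fits. Appendix B proves the results of Section 4. The constants $c,C>0$ may change from line to line, and $p,T$ are large.

## A Basic Lemmas

We condition on a factor path for which Assumption 2 holds. Put $M=Kh(1/T)$, $\ell=L^{1/\nu}$ and $\xi=Kh(U)$, where $U$ is uniform on $(0,1)$.

The variable $\xi$ has a finite moment of some order above four. Both envelopes are decreasing and satisfy $h(xy)\le h(x)h(y)$. If $X$ obeys the tail bound (2.3), then $|X|$ is stochastically dominated by $\xi$. Hence, for any event $A$ with $\mathbb P(A)\le x$,

$$
\mathbb E|X|^j\mathbb I_A\le K^j\int_0^xh^j\le Cxh(x)^j,\qquad j=1,2.\tag{A.1}
$$

The definition of $\bar k$ gives

$$
nM^2\ell L^3/T\le C\sqrt n\,\lambda\qquad(1\le n\le2\bar k).\tag{A.2}
$$

**Lemma A.1.** Fix $D>0$, and let $Y_t$ be a function of $e_t$ with $|Y_t|\le b$. Each of the following holds with probability at least $1-C(pT)^{-D}$.

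(i) If $Y_t\ge0$, then $\sum_t Y_t\le2\sum_t\mathbb EY_t+Cb\ell L$.

(ii) If $\mathbb E|Y_t|^{2+c}\le C$ and $z\in[-1,1]^T$ is fixed, then $|\langle z,Y-\mathbb EY\rangle|\le C(\lambda|z|_2+b\ell L/T)$.

*Proof.* Split the dates into blocks of length $\lceil C\ell\rceil$, so that the mixing coefficient across a block is at most $(pT)^{-D-1}$. Treat the odd and even blocks separately.

Rio's coupling lemma (Rio, 2017, Chapter 5) states that a variable $X$ with $|X|\le b'$ has a copy $X^*$, independent of a given $\sigma$-field $\mathcal A$, with $\mathbb E|X-X^*|\le Cb'\alpha(\mathcal A,\sigma(X))$. Apply it successively to the block sums. By Markov's inequality, they can be replaced by independent copies with total error at most $b$, outside an event of probability $C(pT)^{-D}$.

A sum $V$ of independent variables in $[0,b']$ satisfies $\mathbb Ee^{V/b'}\le e^{2\mathbb EV/b'}$. Therefore

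$$
\mathbb P(V>2\mathbb EV+b'y)\le e^{-y},\tag{A.3}
$$

which gives (i).

For (ii), Davydov's covariance inequality bounds $|\mathrm{cov}(Y_t,Y_{t+n})|$ by a constant times a positive power of the mixing coefficient at lag $n$. These bounds are summable. So a block sum of the $z_tY_t$ has variance at most $C\sum z_t^2$, the sum being over the block. Bernstein's inequality gives (ii). ∎

**Lemma A.2.** Let $\bar E=\psi_M(E)$. With probability at least $1-C/(pT)$, the quadruple $(B,F,\bar E,\Sigma_e)$ is admissible and every row of $E-\bar E$ has at most $C\ell L$ nonzero entries.

*Proof.* Since $\mathbb P(|e_{it}|>M)\le1/T$, the last claim follows from Lemma A.1(i).

*Condition (R1).* By (A.1) and the Cauchy–Schwarz inequality, clipping changes $\mathbb Ee_{it}e_{jt}$ by at most $CM^2/T$. Apply Lemma A.1(ii) with $Y_t=\bar e_{it}\bar e_{jt}$, $z_t=1$ and $b=M^2$, and use (A.2).

*Condition (R3).* Round $\psi_1(F\gamma)$ down to a grid of mesh $1/T$. The result is determined by the signs of $T(2T+1)$ affine functions of $\gamma\in\mathbb R^m$, so it takes at most $(CT^2)^m$ values. Apply Lemma A.1(ii) to each value, with $Y_t=\bar e_{it}$. The rounding error and $|\mathbb E\bar e_{it}|$ each contribute at most $CM/T$. Finally, $M\ell L/T\le C\lambda/M$ by (A.2).

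*Condition (R2) in case (M).* Apply Lemma A.1(i) to $Y_t=(|\bar e_{it}|-Kh(x))_+^2$ for dyadic $x\ge1/(2T)$, and use (A.1) and (A.2). Other values of $x$ follow from $h(x/2)\le Ch(x)$. The left side of (R2) is convex and even in $v$, so the bound extends from the coordinate vectors to $\mathcal V_1$.

*Condition (R2) in case (J).* By Berbee's coupling lemma (Rio, 2017, Chapter 5), outside an event of probability $(pT)^{-1}$ the odd blocks of $\{e_t\}$ coincide with independent blocks having the same laws. The same holds for the even blocks.

We discretize $\mathcal V_n$ by Maurey's empirical method, as in Rudelson and Vershynin (2008). Fix dyadic $n\in[1,2\bar k]$ and dyadic $u\in[1,\sqrt nM]$, and put $N=\lceil32nM^2L/u^2\rceil$. Given $v\in\mathcal V_n$, draw a random vector equal to $\sqrt n\,\mathrm{sgn}(v_i)$ times the $i$th coordinate vector with probability $|v_i|/\sqrt n$, and to zero otherwise. Let $w$ be the average of $N$ independent draws.

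For any realization of $\bar E$, Hoeffding's inequality gives $\max_t|(w-v)^\top\bar e_t|\le u/2$ with probability at least $1-2Te^{-4L}$. Also $\mathbb E\|w\|^2\le1+n/N$. By Markov's inequality, some $w$ satisfies this approximation together with

$$
\|w\|\le2\max\{1,u/(8M)\},\qquad\|w\|_1\le\sqrt n.
$$

The possible averages with these two properties form a nonrandom set of size at most $(2p+1)^N$. For each of them, (2.3), Chebyshev's inequality and (A.1) give

$$
\begin{aligned}
\mathbb P(|w^\top\bar e_t|>u/2)&\le\mathbb P\big(\xi>\min\{u/8,M\}\big)+16u^{-2}\,\mathbb E\{w^\top(e_t-\bar e_t)\}^2\\
&\le\mathbb P(8\xi>u)+\frac{CnM^2}{Tu^2}.
\end{aligned}
$$

Apply (A.3) to the block counts with $y=CNL$, and take a union bound over $w$, $u$ and $n$. After rounding $u$ down to a dyadic number, we obtain for all $v\in\mathcal V_n$ and $u\in[1,\sqrt nM]$

$$
T^{-1}\#\{t:|v^\top\bar e_t|>u\}\le2\,\mathbb P(16\xi>u)+\frac{CnM^2\ell L^2}{Tu^2}.
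$$

The left side vanishes for $u>\sqrt nM$. Integrating against $2u\,du$ over $16Kh(x)\le u\le\sqrt nM$ gives

$$
\big|(|\bar E^\top v|-16Kh(x))_+\big|_2^2\le C\phi(x)+CnM^2\ell L^3/T.
$$

Now use (A.2), rounding $n$ up to a dyadic number. ∎

The remaining lemmas are deterministic. Put

$$
\bar\varepsilon=\varepsilon+C\ell L/T,\qquad h_0=C_0h(\bar\varepsilon),\qquad\tau=\bar\varepsilon h_0^2+\lambda,
$$

with $C$ as in Lemma A.2. Then $1/T\le\bar\varepsilon\le1$. Since $h$ is decreasing, (A.2) gives $\bar\varepsilon h(\bar\varepsilon)^j\le\varepsilon h(\varepsilon)^j+C\lambda$ for $j=1,2$. Together with (4.1), this yields

$$
1\le h_0\le C_0h(1/T),\qquad\tau\le C\sqrt k\,\zeta\le C,\qquad\tau/h_0\le C\varpi.\tag{A.4}
$$

In Lemmas A.3–A.5, $(B,F,E,\Sigma)$ and $(\tilde B,\tilde F,\tilde E,\tilde\Sigma)$ are any two admissible quadruples. We assume that the set $\mathcal J$ of entries where $BF^\top+E$ and $\tilde B\tilde F^\top+\tilde E$ differ has at most $2\bar\varepsilon T$ elements in each row.

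Let $\Pi=BB^\top/p$ and $P=I-\Pi$, and define $\tilde\Pi$ and $\tilde P$ in the same way. Since $|\Pi_{ij}|\le K^2/p$, the absolute row and column sums of $P$ are at most $1+K^2$, and likewise for $\tilde P$. Set

$$
X=\tilde E-E,\qquad\Lambda=BF^\top-\tilde B\tilde F^\top,\qquad\Gamma=\tilde PB=(\gamma_1,\dots,\gamma_p)^\top.
$$

Then $X=\Lambda$ off $\mathcal J$, and $\|\gamma_i\|\le C$.

Let $Q$ project onto the span of the columns of $B$ and $\tilde B$. Let $I_t$ be the diagonal indicator matrix of $\{i:(i,t)\in\mathcal J\}$, and put $l_t=\mathrm{tr}(QI_t)$. Then $\|QI_t\|^2\le l_t$. As $\mathrm{tr}\,Q\le2m$, we also have $\sum_tl_t\le4m\bar\varepsilon T$.

Call $t$ *good* if $l_t\le1/2$. All but $8m\bar\varepsilon T$ dates are good. On a good date, the identity $\Lambda_t=Q(I-I_t)X_t+QI_tQ\Lambda_t$ gives

$$
\|\Lambda_t\|\le2\|Q(I-I_t)X_t\|\le2\min\big\{\|X_t\|,\ \|QX_t\|+\sqrt{l_t}\,\|I_tX_t\|\big\}.\tag{A.5}
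$$

This bound does not involve the size of the factors.

**Lemma A.3.** Let $h_1=6Kh_0$. We can write $X=\tilde BG^\top+Y$, where $Y_i=z_i+w_i$, $z_i=\psi_{2h_1}(F\gamma_i)$, and

$$
|w_i|_1\le C\tau/h_0,\qquad\sup_{v\in\mathcal V_k}|\langle Y_i,E^\top v\rangle|\le C\sqrt k\,\zeta.
$$

*Proof.* Let $G_t=\tilde B^\top\Lambda_t/p$ on good dates and $G_t=0$ on the others. This defines $Y$ and $w_i$. Since $\tilde P\Lambda_t=\Gamma F_t$, we have $Y_{it}=\gamma_i^\top F_t$ whenever $t$ is good and $(i,t)\notin\mathcal J$. Call the other entries exceptional. There are at most $C\bar\varepsilon T$ of them in each row.

By (A.5), $|Y_{it}|\le|X_{it}|+2K\|X_t\|/\sqrt p$ for all $i$ and $t$. Hence $|Y_i|_2\le C$ by (R1). Put $x_{it}=(|X_{it}|-2h_0)_+$. Condition (R2), applied to both quadruples with $n=1$ and $x=\bar\varepsilon$, gives $|x_i|_2^2\le C\tau$. Therefore

$$
|Y_{it}|\le h_1+y_{it},\qquad y_{it}=x_{it}+2K\|x_t\|/\sqrt p,\qquad|y_i|_2^2\le C\tau.
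$$

At a nonexceptional entry, $|w_{it}|=(|Y_{it}|-2h_1)_+\le(y_{it}-h_1)_+$. At an exceptional entry, $|w_{it}|\le4h_1+(y_{it}-h_1)_+$. Since $(y-h_1)_+\le\min\{y,y^2/h_1\}$ for $y\ge0$, we obtain

$$
|w_i|_1\le C\tau/h_0,\qquad|w_i|_2^2\le C\tau,\qquad|z_i|_2\le|Y_i|_2+|w_i|_2\le C.
$$

Let $v\in\mathcal V_k$. By (R3) and (A.4), $|\langle z_i,E_j\rangle|\le C\lambda$ for every $j$. Thus $|\langle z_i,E^\top v\rangle|\le C\sqrt k\,\lambda\le C\sqrt k\,\zeta$. By (R2) with $n=k$, and (A.4),

$$
|\langle w_i,E^\top v\rangle|\le h_0|w_i|_1+|w_i|_2\,\big|(|E^\top v|-h_0)_+\big|_2\le C\sqrt k\,\zeta.\qquad∎
$$

**Lemma A.4.** $\|\tilde\Sigma-\Sigma\|\le C\rho$.

*Proof.* Put $D=\tilde\Sigma-\Sigma$ and $\|A\|_{(s)}=\sup_{v\in\mathcal V_s}\|Av\|_\infty$. Exchanging the two quadruples in Lemma A.3 gives a second decomposition, $-X=B\tilde G^\top+\tilde Y$. Because $\sqrt{k/s}\,\mathcal V_s\subset\mathcal V_k$,

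$$
\|YE^\top/T\|_{(s)}+\|\tilde Y\tilde E^\top/T\|_{(s)}\le C\sqrt s\,\zeta.
$$

By (R1), $D=\Xi+(XE^\top+\tilde EX^\top)/T$ with $\|\Xi\|_{\max}\le2C_0\lambda$. In particular $\|\Xi\|_{(s)}\le C\sqrt s\,\zeta$.

Now $\tilde PX=\tilde PY$, $PX=-P\tilde Y$ and $D=\tilde PDP+\tilde\Pi D+\tilde PD\Pi$. As $D$ is symmetric, it follows that $D=(A+A^\top)/2$, where

$$
A=\tilde P(\Xi+YE^\top/T)P-P(\tilde Y\tilde E^\top/T)\tilde P+\tilde\Pi D+\Pi D\tilde P.
$$

Multiplication by $P$ or $\tilde P$, on either side, increases $\|\cdot\|_{(s)}$ by a factor of at most $1+K^2$. The rows of $\Pi$ and $\tilde\Pi$ have Euclidean norm at most $K/\sqrt p$. Hence

$$
\|A\|_{(s)}\le C\sqrt s\,\zeta+2K\|D\|/\sqrt p.\tag{A.6}
$$

Let $N_i=\{j:|D_{ij}|>\zeta\}$. From $\sum_j|D_{ij}|^q\le2\kappa$ we get $|N_i|\le2s$ and $\sum_{j\notin N_i}|D_{ij}|\le2\rho$. Also, $j\in N_i$ if and only if $i\in N_j$.

For a unit vector $v$, let $v^{(i)}$ be its restriction to $N_i$. Then $v^{(i)}\in\sqrt2\|v^{(i)}\|\mathcal V_s$ and $\sum_i\|v^{(i)}\|^2\le2s$. Therefore

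$$
\begin{aligned}
|v^\top Dv|&\le2\rho+\Big|\sum_iv_i(Av^{(i)})_i\Big|\\
&\le2\rho+\sqrt2\|A\|_{(s)}\sum_i|v_i|\,\|v^{(i)}\|\le2\rho+2\sqrt s\,\|A\|_{(s)}.
\end{aligned}
$$

With (A.6), this gives $\|D\|\le C\rho+4K\sqrt{s/p}\,\|D\|$. The last term is absorbed because $s=o(p)$. ∎

**Lemma A.5.** If $F$ satisfies the inequality in Assumption 1(b), then $g:=\|\Gamma\|_F/\sqrt p\le C\varpi$.

*Proof.* For $f\in\mathbb R^m$, let $Z(f)$ be the average of $\theta\,\psi_K(\theta^\top f)$ over the unit sphere $\|\theta\|=1$. The map $Z$ is 1-Lipschitz and bounded by $K$. By rotational symmetry, $Z(f)$ is a nonnegative multiple of $f$, and it equals $f/m$ when $\|f\|\le K$. We bound

$$
J=\frac1{pT}\sum_tZ(F_t)^\top\Gamma^\top X_t
$$

from both sides.

*Lower bound.* Since $\Gamma^\top\tilde B=0$, Lemma A.3 gives

$$
J=\frac1{pT}\sum_{i,t}\gamma_i^\top Z(F_t)\,(z_{it}+w_{it}).
$$

Each product $\gamma_i^\top Z(F_t)z_{it}$ is nonnegative. When $\|F_t\|\le K$, it is at least $c(\gamma_i^\top F_t)^2$, because $|\gamma_i^\top F_t|\le C$ and $h_1\ge1$. Using $|w_i|_1\le C\varpi$, we obtain $J\ge cg^2-Cg\varpi$.

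*Upper bound.* Put $V=B^\top\tilde B/p$ and $u_t=Z(F_t)-Z(V\tilde F_t)$. Since $F_t-V\tilde F_t=B^\top\Lambda_t/p$, we have $\|u_t\|\le\min\{2K,\|\Lambda_t\|/\sqrt p\}$. On good dates, (A.5) therefore gives

$$
\|u_t\|^2\le C\|QX_t\|^2/p+C\sqrt{l_t}\,\|I_tX_t\|/\sqrt p.
$$

By (R1), both $\|EE^\top/T\|$ and $\|\tilde E\tilde E^\top/T\|$ are at most $K+C_0p\lambda\le Cp\varpi$. As $Q$ has rank at most $2m$, we get $T^{-1}\sum_t\|QX_t\|^2\le Cp\varpi$.

The bound $|X_{it}|\le2h_0+x_{it}$ from the proof of Lemma A.3 gives $T^{-1}\sum_t\|I_tX_t\|^2\le Cp\tau$. Using the Cauchy–Schwarz inequality, and adding the dates that are not good,

$$
T^{-1}\sum_t\|u_t\|^2\le C\big(\varpi+\sqrt{\bar\varepsilon\tau}+\bar\varepsilon\big)\le C\varpi.
$$

The last step uses $\bar\varepsilon\le\tau/h_0^2$ and (A.4).

Averaging (R3) over the sphere shows that $T^{-1}\sum_tZ(F_t)e_{it}$ and $T^{-1}\sum_tZ(V\tilde F_t)\tilde e_{it}$ have norm at most $C\lambda$. Hence

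$$
J\le Cg\lambda+\frac1{pT}\sum_tu_t^\top\Gamma^\top\tilde e_t\le Cg\lambda+\frac Cp\sqrt\varpi\,\sqrt{p\varpi}\,\|\Gamma\|_F\le Cg\varpi.
$$

Comparing the two bounds proves the lemma. ∎

## B Proof of the Main Results

**Proof of Lemma 1 and Theorem 1.** On the event of Lemma A.2, the quadruple $(B,F,\bar E,\Sigma_e)$ is admissible and has objective value at most $\bar\varepsilon T$ in (3.1). The minimizer therefore does too. The two fitted matrices differ in at most $2\bar\varepsilon T$ entries of each row, so Lemmas A.4 and A.5 apply.

Lemma A.4 gives $\|\hat\Sigma_e-\Sigma_e\|\le C\rho$. The bound for the inverses follows because both matrices lie in $\mathcal U$.

In Lemma A.5, $g^2$ is the sum of the squared sines of the principal angles between the two loading spaces. Aligning the principal vectors gives an orthogonal $H$ with $\|\hat BH-B\|_F\le\sqrt{2p}\,g$. ∎

Replacing $\hat B$ by $\hat BH$ does not change $\hat\Sigma_r$. In the next three proofs we may thus assume $\|\hat B-B\|\le C\sqrt p\,\varpi$ and $\|\hat\Sigma_e-\Sigma_e\|\le C\rho$.

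**Proof of Theorem 2.** With $U=B/\sqrt p$ and $\Omega=\Sigma_e^{-1}$, the Woodbury formula reads

$$
\Sigma_r^{-1}=\Omega-\Omega U\big\{(p\Sigma_F)^{-1}+U^\top\Omega U\big\}^{-1}U^\top\Omega.
$$

The same formula gives $\hat\Sigma_r^{-1}$ in terms of $\hat B$, $\hat\Sigma_e$ and $I_m$. In both formulas all factors have bounded norm, since the matrix in braces is at least $K^{-1}I_m$. The ingredients $\Omega$, $U$ and $(p\Sigma_F)^{-1}$ change by at most $C\rho$, $C\varpi$ and $C/p$, respectively. Finally, $\varpi\le2\rho+1/p$ by (4.1). ∎

**Proof of Theorem 3.** We use the identity

$$
R_{\min}^{-1}=\min_{x\in\mathbb R^m}\big\{\|\Sigma_e^{-1/2}(1_p-Bx)\|^2+x^\top\Sigma_F^{-1}x\big\}.\tag{B.1}
$$

Comparison with $x=0$ shows that the minimizer has $\|1_p-Bx\|\le K\sqrt p$, and so $\|x\|\le1+K$. This remains true after each of the following replacements.

- Replacing $\Sigma_F$ by $I_m$ changes the minimum by at most $C\|\Sigma_F^{-1}-I_m\|$.
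- Replacing $B$ by $\hat B$ changes its square root by at most $C\sqrt p\,\varpi$.
- Replacing $\Sigma_e$ by $\hat\Sigma_e$ multiplies it by $1+O(\rho)$.

The final value is $\hat R_{\min}^{-1}$. Expressing the three changes relative to $R_{\min}^{-1}$ proves the theorem. ∎

**Proof of Theorem 4.** Here $R_{\min}\asymp1/p$, so Theorem 2 gives

$$
\hat R_{\min}\asymp1/p,\qquad\|\hat W\|\le C/\sqrt p,\qquad\|\hat W-W^*\|\le C(\rho+1/p)/\sqrt p.
$$

The minimizer in (B.1) satisfies $\Sigma_F^{-1}x=B^\top\Sigma_r^{-1}1_p$. Hence $\|B^\top W^*\|\le C/p$, and likewise $\|\hat B^\top\hat W\|\le C/p$. It follows that

$$
\|B^\top(\hat W-W^*)\|\le\|B-\hat B\|\,\|\hat W\|+C/p\le C\varpi.
$$

Since $1_p^\top(\hat W-W^*)=0$, the excess risk equals

$$
(\hat W-W^*)^\top\Sigma_r(\hat W-W^*)\le C(\rho+1/p)^2/p+C\|\Sigma_F\|\varpi^2.
$$

Divide by $R_{\min}$. ∎

**Proof of Theorem 5.** In all the models below, the returns before shocks are i.i.d. over time. Unless stated otherwise, the factors are independent random signs, independent of the errors.

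Choose $B_0$ with $B_0^\top B_0=pI_m$, $B_0^\top1_p=0$ and bounded rows, supported on the first half of the assets. Disjoint groups of assets with balanced signs achieve this.

For part (i), take $B=B_0$. We vary the law of the errors only within the second half of the assets, and keep all other errors independent and standard normal. The inverse of the error covariance matrix of the second half is then a block of $\Sigma_r^{-1}$. Inversion is bi-Lipschitz on matrices with spectrum in $[K^{-1},K]$. So it suffices to prove the lower bounds for $\Sigma_e$.

*Step 1: the case $\zeta=\lambda$.* We use Cai and Zhou (2012, Theorem 2 and equations (19)–(22)), in dimension $\lfloor p/2\rfloor$ and with radius $\kappa-1$. Under $p\ge T^b$ and $\kappa\lambda^{1-q}\log p=O(1)$, they construct a finite Gaussian family with the following properties:

- the covariance matrices have unit diagonal and off-diagonal $\ell_q$ row sums at most $\kappa-1$;
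- they satisfy $\|\Sigma-I\|\le C\rho$;
- the minimax squared spectral risk over the family is at least $c\rho^2$.

Projecting an estimator onto this family at most doubles its error, and bounds that error by $C\rho$. So the error exceeds $c\rho$ with probability at least $c$, for some member of the family.

*Step 2: coupling.* Suppose that $\varepsilon T/L\to\infty$, and that the returns in two models can be coupled so that each coordinate differs with probability at most $\varepsilon/2$. By Chernoff's bound, with probability at least $1-pe^{-\varepsilon T/6}\to1$ the two samples differ in at most $\varepsilon T$ entries of every row. On this event, let the shocks in one model turn its sample into the other. The observed laws are then at total variation distance $o(1)$.

Now let $\zeta>\lambda$, so that $\phi(\varepsilon)=\sqrt k\,\zeta\ge\lambda$. Then $\varepsilon\ge1/T$, since otherwise $\phi(\varepsilon)\le\int_0^{1/T}h^2=o(\lambda)$ by (A.1) and (A.2). Consequently $\varepsilon T\ge\lambda T/h(1/T)^2\ge L^3$, and the coupling argument applies.

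Put $d=\lfloor s/2\rfloor\ge4$ and $\theta=\phi(\varepsilon)/4$. Let $\chi_1,\chi_2,\dots$ be independent, equal to $\pm h(\varepsilon)$ with probability $\varepsilon/8$ each and to zero otherwise. Their variance is $\theta$.

*Step 3: case (M).* Compare standard normal errors with the same errors plus $\chi_1$ on each of $d$ assets. Each coordinate differs with probability at most $\varepsilon/4$, and the marginal tail condition holds.

The second covariance block is $I+\theta1_d1_d^\top$. Its $\ell_q$ row sums are at most $2+d\zeta^q\le\kappa$. Its distance from $I$ is $\theta d\in[\rho/16,\rho]$. Step 2 proves (i) in this case.

*Step 4: case (J).* Put $n=\lfloor p/4\rfloor$ and $u=1_n/\sqrt n$. Marcus, Spielman and Srivastava (2018) show that for every $n$ and $d\ge3$ there is a sum $A$ of $d$ permutation matrices of order $n$ with $\|A-d\,uu^\top\|\le2\sqrt{d-1}$. Set

$$
U=\frac{A-d\,uu^\top}{2\sqrt d},\qquad\omega=\frac{\theta\sqrt d}2\in[\rho/16,\rho].
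$$

Then $\|U\|\le1$ and $Uu=0$. Draw independently $\chi=(\chi_1,\dots,\chi_n)^\top$ and

$$
g_0,g_1\sim\mathcal N(0,1),\qquad N\sim\mathcal N(0,\tfrac12I-\omega^2uu^\top),\qquad N'\sim\mathcal N(0,I-uu^\top-\theta U^\top U).
$$

Given these, draw $V_j\sim\mathcal N(\omega g_ju,\frac12I)$ for $j=0,1$, coupling the two vectors maximally in each coordinate. On $2n$ assets, define

$$
\begin{aligned}
e^{(0)}&=(V_0+N,\ \ N'+g_1u+U^\top\chi),\\
e^{(1)}&=(V_1+N+\chi,\ \ N'+g_1u+U^\top\chi).
\end{aligned}
$$

We check the covariances, the coupling and the tails in turn.

The vector $e^{(0)}$ has covariance matrix $I$. The covariance matrix of $e^{(1)}$ has diagonal blocks $(1+\theta)I$ and $I$, and off-diagonal block

$$
\omega uu^\top+\theta U=\frac{\theta}{2\sqrt d}A,
$$

whose norm is $\omega$. Since $A$ has nonnegative integer entries and $\theta/(2\sqrt d)\le\zeta$, the $\ell_q$ row sums are at most $2+d\zeta^q\le\kappa$. So both models have $\Sigma_e\in\mathcal U$, and the two matrices are at least $\rho/16$ apart.

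We have $dh(\varepsilon)^4\le\bar kh(1/T)^4\le T\le n$. Hence each coordinate differs with probability at most

$$
\frac\varepsilon4+\frac{\omega\,\mathbb E|g_0-g_1|}{\sqrt{\pi n}}\le\frac\varepsilon4+\frac\varepsilon8\sqrt{\frac{dh(\varepsilon)^4}n}\le\frac\varepsilon2.
$$

Any unit projection of $e^{(j)}$ is a normal variable of bounded variance plus $v^\top\chi$, for some $v$ with $\|v\|\le2$. For the polynomial envelope, $\mathbb E|\chi_i|^a\le1$. Rosenthal's inequality then gives $\mathbb E|v^\top\chi|^a\le C$, and (2.3) follows from Markov's inequality. For the exponential envelope, $\mathbb E\exp(|\chi_i|^a)\le2$. For independent centred variables with this property and $a\le2$, Kuchibhotla and Chakrabortty (2022, Theorem 3.1) give

$$
\mathbb P\big\{|v^\top\chi|>C\|v\|(\sqrt y+y^{1/a})\big\}\le2e^{-y}.
$$

Taking $y=\log(e/x)$ gives (2.3). Step 2 now completes the proof of (i).

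*Step 5: part (ii).* Let the $\chi'_{it}$ be independent, equal to $h(\varepsilon)$ with probability $\varepsilon/4$ and to zero otherwise. Their mean is $\vartheta=\varepsilon h(\varepsilon)/4=o(1)$. With $N_t$ standard normal, consider

$$
\begin{aligned}
r_t^{(0)}&=B_0F_t+\{N_t-F_{1t}(\chi_t'-\vartheta1_p)\},\\
r_t^{(1)}&=\{B_0F_t+\vartheta F_{1t}1_p\}+N_t.
\end{aligned}
$$

In the first model the braces enclose the error. Given $F$, it is centred, its covariance matrix is a fixed multiple $1+o(1)$ of $I$, and it satisfies (2.3) as in Step 4.

In the second model the braces enclose the common component. Dividing the first loading vector by $(1+\vartheta^2)^{1/2}$, and multiplying the first factor by the same number, restores Assumption 1.

Let $b^{(1)}$ be the first column of $B_0$. The portfolios $1_p/p$ and $(1_p-\vartheta b^{(1)})/p$ have no factor exposure in the first and second model, respectively. So $R_{\min}\le2/p$ in both.

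Each return differs between the models with probability $\varepsilon/4$, so Step 2 applies. For any $W$ with $1_p^\top W=1$, the two exposures to $F_{1t}$ differ by exactly $\vartheta$. The risk of $W$ is therefore at least $\vartheta^2/4$ in one of the two models. ∎

**Remark 3.** With two assets in place of $d$, the pair of models in Step 3 satisfies (J) as well. So when $\phi(\varepsilon)\ge\lambda$, a single entry of $\Sigma_e$ cannot be estimated to better than order $\phi(\varepsilon)$ in either case.
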